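# Exponential Quantum Speedup for Spectral Clustering with Small Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering embeds a dataset using the lowest eigenvectors of a graph Laplacian and applies $k$-means to the result. We prove an unconditional exponential quantum query speedup for deciding whether it places two given points in the same cluster. We assume that the graph is sparse, the clusters are small and well separated in the embedding, and the eigenvalue threshold is given.

For clusters of size at most $s$ and eigengap $\gamma$, a quantum algorithm needs $O(\sqrt s\log s/\gamma)$ queries, whatever the number $n$ of points. We construct unweighted similarity graphs of constant degree and cluster size on which this is $O(\log^2 n)$, while every classical algorithm needs $\Omega(\sqrt{n/\log n})$ queries. With polylogarithmic degree and cluster size, an exponential separation holds at every point. For graphs described by circuits, the problem is PromiseBQP-complete.

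We also locate the boundary of the speedup. Let $\varepsilon$ be the distance between the low eigenspace and the span of the cluster indicators. For weighted graphs of bounded degree and cluster size, and small $\varepsilon$, the classical query complexity is at most $\exp(O((1+\varepsilon/\sqrt\gamma)^{1/(1-\varepsilon)}\log(1/\gamma)))$. It is at least $\exp(\Omega(\varepsilon/\sqrt\gamma))$ once $\varepsilon/\sqrt\gamma$ is large.

## 1 Introduction

Kerenidis and Landman [1] proposed a quantum version of spectral clustering [2]. It builds a similarity graph from the data, projects onto the low eigenspace of the Laplacian, and clusters the projected points. It is designed for data that become well-clusterable after the projection, and their simulations indicate a running time linear in $n$.

This leaves open how large the quantum advantage can be, and whether it survives comparison with every classical algorithm. Other speedups in quantum machine learning disappeared once classical algorithms were given comparable access to the data [3]. Well-clusterability is also a strong promise. It says that the spectral projector is close to a simple combinatorial object, which a classical algorithm might find directly.

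In this work we show that the advantage can be exponential under such a promise, and we determine how strong the promise must be to remove it. Writing down all $n$ labels takes linear time, so we study the local tasks of comparing two points and listing the cluster of one point.

**Result.** Let $s$ bound the cluster size, and suppose that no Laplacian eigenvalue is closer than $\gamma$ to a given threshold. If the embedding is clusterable (Definition 2), a quantum algorithm compares two points with

$$O\big(\sqrt s\,\log s/\gamma\big)\tag{1}$$

queries to the graph. For a sparse data matrix, each graph query can be computed from a few rows and columns of the data.

The algorithm uses standard tools. Our main result is that it cannot be dequantized. We give unweighted graphs of constant degree, with $s=O(1)$ and $\gamma=\Theta(1/\log^2n)$, on which the query complexity is

$$O(\log^2 n)\ \text{ quantumly},\qquad \Omega\big(\sqrt{n/\log n}\big)\ \text{ classically}.\tag{2}$$

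The lower bound allows sample-and-query access to the data. The embedding error $\varepsilon$ can be any small positive constant. When the degree, $s$ and $1/\gamma$ are polylogarithmic, every point of the dataset can be made hard. The same construction proves PromiseBQP-completeness.

We then nearly determine the classical query complexity $\mathsf R$ on weighted graphs of bounded degree and cluster size, for small $\varepsilon$:

$$\Omega\Big(\frac{\varepsilon}{\sqrt\gamma}\Big)\ \le\ \log\mathsf R\ \le\ O\Big(\Big(1+\frac{\varepsilon}{\sqrt\gamma}\Big)^{\frac1{1-\varepsilon}}\log\frac1\gamma\Big).\tag{3}$$

The lower bound applies once $\varepsilon/\sqrt\gamma$ exceeds a constant. For $\varepsilon=\gamma^a$ with fixed $a>0$, classical algorithms need only $\mathrm{poly}(1/\gamma)$ queries if $a\ge1/2$, and they need $\exp(\gamma^{a-1/2+o(1)})$ queries if $a<1/2$. The quantum algorithm uses $O(1/\gamma)$ queries in both cases.

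**Related Work.** To our knowledge, the speedups previously proved for spectral clustering are polynomial. Apers and de Wolf [4] cluster a graph with $m$ edges in time $\widetilde O(\sqrt{mn}+n\,\mathrm{poly}(k))$. Testing expansion, the basic local problem for a few large clusters, has quantum complexity $\widetilde\Theta(n^{1/3})$ [5, 6, 7]. This is why we consider small clusters. Schmidhuber and Zlokapa [8] obtain a quartic speedup over the best known classical algorithm for detecting communities in hypergraphs.

Classical clustering oracles [9, 10, 11] now run in time close to the square root of the cluster size. They assume that the outer conductance of each cluster is much smaller than the square of its inner conductance. We make no such assumption.

Exponential query separations on sparse graphs and matrices are known for traversal [12], property testing [13], entries of matrix functions [14] and spectral densities [15]. The last two are closest to our work, but they do not promise that a spectral projector is close to a partition. That promise changes the answer. The classical exponent in [14] is the approximate degree, which is of order $1/\gamma$ for a step of width $\gamma$ inside the spectrum, whereas the exponent in (3) is about $\varepsilon/\sqrt\gamma$.

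We use several earlier ideas. Signed matrices were placed in symmetry sectors of nonnegative ones by Janzing and Wocjan [16] and by Jordan, Gosset and Love [17]. Our clock is that of Feynman and Kitaev [18], with nonuniform weights as in [19, 20]. The collision argument follows Simon [21] and Shoup [22]. The link between polynomial approximation and decay of matrix inverses goes back at least to [23].

Section 2 defines the problem and Section 3 recalls two quantum subroutines. Section 4 states the theorems and proves the quantum upper bound and the hardness results. Section 5 proves the classical upper bound.

## 2 Spectral Clustering with Local Queries

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_v$ for a standard basis vector, and $\mathbf 1_C$ for the indicator of a set $C$.

**Definition 1 [Graphs and Queries].** A *graph of degree $\Delta$* is a symmetric nonnegative matrix $W\in\mathbb R^{n\times n}$ with row sums 1 and at most $\Delta$ nonzero entries per row. Its Laplacian is $\mathcal L=I-W$. The graph is *unweighted* if $\Delta W$ is the adjacency matrix of a simple $\Delta$-regular graph. A *query* at $v$ returns the nonzero entries of row $v$ with their positions, in order of position. Quantum queries may be made in superposition.

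An irregular graph is put in this form by adding loops and rescaling. On regular graphs the usual normalizations of the Laplacian agree. Distances and connectivity refer to the nonzero entries of $W$.

As in [1], the eigenvectors are selected by a given threshold $\nu\in(0,2)$. Let $P$ project onto the eigenvectors of $\mathcal L$ with eigenvalue below $\nu$, and let $k$ be its rank. The *spectral embedding* $f_v\in\mathbb R^k$ is row $v$ of a matrix whose columns are an orthonormal basis of this eigenspace. Thus $\|f_u-f_v\|=\|Pe_u-Pe_v\|$.

**Definition 2 [Clusterable Graphs].** Let $s\ge2$ be an integer, $0<\gamma\le1/2$ and $0<\varepsilon\le1/20$. A graph with threshold $\nu$ is *$(s,\gamma,\varepsilon)$-clusterable* if its vertices can be partitioned into connected sets $C$ of size at most $s$, called clusters, such that the following hold with $\Pi=\sum_C\mathbf 1_C\mathbf 1_C^T/|C|$:

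1. $\mathcal L$ has no eigenvalue in $(\nu-\gamma,\nu+\gamma)$;
2. $\|P-\Pi\|\le\varepsilon$;
3. $\|(P-\Pi)e_v\|\le1/(10\sqrt s)$ for every $v$.

Condition 2 implies that there are exactly $k$ clusters. Condition 3 plays the role of well-clusterability in [1], by keeping each embedded point near the ideal position of its cluster. It follows from condition 2 when $\varepsilon\le1/(10\sqrt s)$.

| Variable | Notation |
|---|---|
| Weight matrix and Laplacian | $W$, $\mathcal L=I-W$ |
| Projector onto the eigenvalues below $\nu$ | $P$ |
| Projector onto the cluster indicators | $\Pi$ |
| Bounds on the degree and the cluster size | $\Delta$, $s$ |
| Eigengap and embedding error | $\gamma$, $\varepsilon$ |

*Table 1: Main variables.*

### 2.2 Partitioning the Embedded Points

The clusters of Definition 2 are exactly the output of spectral clustering with an optimal $k$-means step.

**Claim 2.1.** *In a clusterable graph, the clusters form the unique optimal $k$-means partition of the points $f_v$.*

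*Proof.* We use the isometric points $Pe_v$. Those of a cluster $C$ lie within $0.1/\sqrt{|C|}$ of $z_C=\mathbf 1_C/|C|$, so the cost $q_C$ of that cluster is at most $0.01$. The vectors $z_C$ are orthogonal, so the closed balls $B_C$ of radius $0.5/\sqrt{|C|}$ around them are disjoint.

Take any $k$ centers and assign each point to a nearest one. Call $C$ *missed* if no center is within $0.3/\sqrt{|C|}$ of $z_C$. Its points then pay at least $0.04$ in total. Otherwise, all nearest centers of its points lie in $B_C$. If $B_C$ contains only one center, these points pay at least $q_C$. If it contains more, call $C$ *split*.

Counting centers shows that there are no more split clusters than missed ones. The total cost is therefore at least $\sum_Cq_C$ plus $0.02$ for each missed cluster. At an optimum no cluster is missed or split, and the partition is the given one. ∎

### 2.3 Access to the Data and to the Graph

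In [1], two rows of a data matrix $S$ are adjacent when their distance is at most $d_{min}$. Suppose that the rows are unit vectors, that $d_{min}<\sqrt2$, and that each row and column has at most $r$ nonzero entries. Adjacent points then share a nonzero coordinate. Hence the neighbors of a point are found by reading $O(r^2)$ sparse rows and columns of $S$, with no precomputed graph.

Conversely, every unweighted graph arises in this way. Index the columns of $S$ by pairs of vertices. Set $S_{v,\{u,v\}}=1/\sqrt\Delta$ for each edge $\{u,v\}$, and set all other entries to zero. Squared distances are $2-2/\Delta$ between neighbors and $2$ otherwise, so $d_{min}^2=2-1/\Delta$ recovers the graph.

One graph query determines any chosen row or column of this $S$. It therefore simulates an entry query, a norm query or an $\ell_2$-sample for $S$ or $S^T$. Our lower bounds for unweighted graphs thus apply to datasets, including in the sample-and-query model of [3].

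## 3 Preliminaries in Quantum Algorithms

**Theorem 3.1 [Spectral Projection [24]].** *Suppose that $\mathcal L$ has no eigenvalue in $(\nu-\gamma,\nu+\gamma)$, and let $0<\eta<1/2$. There is a circuit with $O(\log(1/\eta)/\gamma)$ queries that maps*

$$|\varphi\rangle|0\rangle\mapsto\tfrac12\widetilde P|\varphi\rangle|0\rangle+|\perp\rangle,\qquad\|\widetilde P-P\|\le\eta,$$

*where $|\perp\rangle$ has its ancilla orthogonal to $|0\rangle$. The circuit is built and run in time polynomial in $\Delta$, $\log n$, $1/\gamma$, $\log(1/\eta)$ and the bit length of the weights.*

This is quantum singular value transformation with a polynomial approximation of a step function. The required block encoding of $W$ is the swap operator compressed by the isometry $|v\rangle\mapsto|v\rangle\sum_u\sqrt{W_{vu}}|u\rangle$, which takes $O(1)$ queries.

**Theorem 3.2 [Amplitude Amplification and Estimation [25]].** *Suppose that a circuit prepares $|\psi\rangle|0\rangle+|\perp\rangle$. With $O(1/\eta)$ uses of the circuit and its inverse, one can estimate $\|\psi\|$ to additive error $\eta$ with probability at least $2/3$. If $\psi\ne0$, one can prepare $\psi/\|\psi\|$ with $O(1/\|\psi\|)$ expected uses.*

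## 4 Quantum Algorithm and Exponential Separation

We first state the four theorems and then prove them. All algorithms are given $n$, $\nu$, $\Delta$, $s$, $\gamma$ and $\varepsilon$. The *same-cluster problem* asks whether two given vertices lie in the same cluster.

**Theorem 4.1 [Local Quantum Spectral Clustering].** *On $(s,\gamma,\varepsilon)$-clusterable graphs, a quantum algorithm solves the same-cluster problem with $O(\sqrt s\log s/\gamma)$ queries. Another lists the cluster of a given vertex with $O(s^{3/2}\log^3s/\gamma)$ queries. Both succeed with probability at least $2/3$ and run in time polynomial in $s$, $\Delta$, $1/\gamma$, $\log n$ and the bit length of the weights.*

**Theorem 4.2 [Exponential Separation].** *Fix $\varepsilon\in(0,1/20]$. In each of the following regimes, for infinitely many $n$, there is a distribution on unweighted $(s,\gamma,\varepsilon)$-clusterable graphs with $n$ vertices, all having the same $\nu$ and $k$, with the stated property.*

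*(a) $s,\Delta=O(1)$ and $\gamma=\Theta(1/\log^2n)$. For a fixed pair of vertices, every classical algorithm with $Q$ queries solves the same-cluster problem with probability at most $1/2+O(Q^2\log n/n)$.*

*(b) $s$, $\Delta$ and $1/\gamma$ are at most $\mathrm{polylog}(n)$. For every vertex $v$ there is a vertex $u$ such that this probability, for the pair $u,v$, is at most $1/2+Q^2\,\mathrm{polylog}(n)/n$.*

The same bounds hold for listing a cluster, since the list answers the same-cluster question.

**Theorem 4.3 [BQP-Completeness].** *For every fixed $\varepsilon\in(0,1/20]$ there are constants $s,\Delta$ for which the same-cluster problem on unweighted $(s,\gamma,\varepsilon)$-clusterable graphs of degree $\Delta$ is PromiseBQP-complete. Here the graph is given by a classical circuit that answers queries, $n$ and $\nu$ are given in binary, and $1/\gamma$ is given in unary.*

**Theorem 4.4 [Classical Query Complexity].** *Fix $s\ge4$ and $\Delta\ge36$, and let $\varepsilon\le1/(1000s^2)$. Let $\mathsf R(\gamma,\varepsilon)$ be the bounded-error randomized query complexity of the same-cluster problem on weighted $(s,\gamma,\varepsilon)$-clusterable graphs of degree $\Delta$, maximized over $n$ and $\nu$. There are constants $c,C>0$, depending only on $s$ and $\Delta$, such that:*

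*(a) $\mathsf R(\gamma,\varepsilon)\ge\exp(c\,\varepsilon/\sqrt\gamma)$ whenever $\varepsilon/\sqrt\gamma\ge C$;*

*(b) $\mathsf R(\gamma,\varepsilon)\le\exp\big(C(1+\varepsilon/\sqrt\gamma)^{1/(1-\varepsilon)}\log(1/\gamma)\big)$.*

The hardness proofs have three steps. We hide a bit in a product of sparse reflections, encode that product in the kernel of a matrix, and turn the kernel into a clustering.

### 4.1 Finding the Cluster of a Point

For $u\ne v$, let $\varphi=(e_u-e_v)/\sqrt2$. If $u$ and $v$ share a cluster, then $\Pi\varphi=0$. Otherwise $\|\Pi\varphi\|\ge1/\sqrt s$. By condition 3, $\|P\varphi\|$ is at most $0.15/\sqrt s$ in the first case and at least $0.85/\sqrt s$ in the second. We distinguish the cases by Theorem 3.1 with $\eta=1/(100s)$ and $O(\sqrt s)$ rounds of amplitude estimation.

Now let $C$ be the cluster of $v$. Condition 3 gives

$$0.9\le\sqrt{|C|}\,\|Pe_v\|\le1.1,\qquad P_{uv}=\langle Pe_u,Pe_v\rangle\ge0.79/|C|\quad(u\in C).$$

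Amplitude amplification therefore prepares $\widetilde Pe_v/\|\widetilde Pe_v\|$ in $O(\sqrt s)$ expected rounds. A measurement returns each $u\in C$ with probability at least $1/(3s)$. We draw $O(s\log s)$ samples and test each against $v$, taking the majority of $O(\log s)$ repetitions. Stopping at a large constant times the expected cost preserves a success probability of $2/3$. This proves Theorem 4.1.

### 4.2 Hiding a Sign in a Product of Reflections

**Lemma 4.5.** *Let $h\ge1$, $X=\mathbb F_2^h$ and $T=h+1$. There is a joint distribution of a uniform bit $b$ and commuting signed permutation matrices $Z_1,\dots,Z_{2T}$ on $\mathbb R^X$, with $Z_j^2=I$, that has the following properties.*

*(i) The matrices $V_t=\frac12(I+Z_{2t-1}+Z_{2t}-Z_{2t-1}Z_{2t})$ are symmetric and orthogonal, and $V_T\cdots V_1=(-1)^bI$.*

*(ii) A classical algorithm with $Q$ calls to the oracle $(x,j)\mapsto Z_je_x$ guesses $b$ with probability at most $1/2+2Q^2/2^h$.*

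*Proof.* Choose $b$, a symmetric matrix $G\in\mathbb F_2^{h\times h}$ and vectors $p,p'\in\mathbb F_2^h$, all uniformly and independently. Define affine forms on $\mathbb F_2^h$ by

$$\alpha_{2t-1}(z)=z_t,\qquad\alpha_{2t}(z)=(Gz)_t+G_{tt}+p_t\,(p'\cdot z)+b\,(p_t+p'_t)\qquad(t\le h),$$

$$\alpha_{2h+1}(z)=p\cdot z+b,\qquad\alpha_{2h+2}(z)=p'\cdot z+b.$$

Over $\mathbb F_2$ we have $z^TGz=\sum_tG_{tt}z_t$. Expanding the products gives

$$\sum_{t=1}^T\alpha_{2t-1}(z)\,\alpha_{2t}(z)=b\quad\text{for every }z.\tag{4}$$

Write $\alpha_j(z)=\xi_j\cdot z+c_j$. The signed shift $e_y\mapsto(-1)^{c_j}e_{y+\xi_j}$ has eigenvalue $(-1)^{\alpha_j(z)}$ on the Fourier character indexed by $z$. Let $Z_j$ be this shift conjugated by a uniformly random signed permutation $e_y\mapsto\sigma(y)e_{\pi(y)}$, the same for all $j$.

On the common eigenvector indexed by $z$, the matrix $V_t$ has eigenvalue $(-1)^{\alpha_{2t-1}(z)\alpha_{2t}(z)}$. So (4) proves (i).

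For a word $\omega\in\mathbb F_2^{2T}$, let $\Phi(\omega)=\sum_j\omega_j\xi_j$. Let $\omega',\omega''\in\mathbb F_2^h$ collect the odd and even coordinates among the first $2h$. Then

$$\Phi(\omega)=\omega'+G\omega''+(p\cdot\omega'')\,p'+\omega_{2h+1}\,p+\omega_{2h+2}\,p'.$$

We claim that

$$\Pr[\Phi(\omega)=0]\le2^{-h}\quad\text{for every }\omega\ne0.\tag{5}$$

If $\omega''_i=1$ for some $i$, condition on everything except row and column $i$ of $G$. The remaining $h$ free entries map bijectively to $G\omega''$, so $\Phi(\omega)$ is uniform. If $\omega''=0$ and one of the last two coordinates is nonzero, then $p$ or $p'$ makes $\Phi(\omega)$ uniform. In the remaining case $\Phi(\omega)=\omega'\neq0$.

To prove (ii), run the algorithm against the following simulator. It keeps a table in which each entry has a name in $X$, a label $(\rho,\omega)$ consisting of a root and a word, and an independent uniform sign $\tau$. On a call $(x,j)$ it proceeds as follows.

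- If $x$ is not in the table, it is entered with a new root and the word $0$. Let $(\rho,\omega)$ be the label of $x$.
- If the label $(\rho,\omega+e_j)$ is not in the table, it is entered with a uniformly random unused name.
- The reply is the name with label $(\rho,\omega+e_j)$, together with the product of the two signs.

This run is independent of $(b,G,p,p')$, so it guesses $b$ with probability $1/2$.

Give each root an independent uniform $y_\rho\in X$, and place the entry $(\rho,\omega)$ at position $y_\rho+\Phi(\omega)$. While the positions are distinct, the simulator is a lazy sampling of the true oracle. Indeed, $\pi$ sends each position to its name, and $\sigma$ takes the value $\tau(-1)^{\sum_jc_j\omega_j}$ there. The two runs can thus be coupled to agree until two positions coincide.

The table has at most $2Q$ entries, and their labels are independent of $\Phi$ and the $y_\rho$. Two entries with different roots coincide with probability $2^{-h}$. By (5), the same bound holds for two entries with the same root. A union bound gives (ii). ∎

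### 4.3 From a Circuit to a Kernel

Let $X$ be a finite set, $X_0\subseteq X$ a nonempty subset, and $w\ge3$ an integer. Let $U_1,\dots,U_T$ be orthogonal matrices on $\mathbb R^X\otimes\mathbb R^2$. We say that this circuit *writes the bit $b$ on $X_0$* if

$$\|U_T\cdots U_1(\varphi\otimes e_0)-\varphi\otimes e_b\|\le\|\varphi\|/w\quad\text{for all }\varphi\in\mathbb R^{X_0}.$$

Put $\ell=\lceil\log_4(T+1)\rceil$ and $T'=T+\ell+1$, and set $U_t=I$ for $T<t\le T'$. Define clock weights

$$a_t=1\ \ (0\le t\le T),\qquad a_t=2^{t-T}\ \ (T<t<T'),\qquad a_{T'}=w2^\ell.$$

On vectors $\psi=(\psi_0,\dots,\psi_{T'})$ with $\psi_t\in\mathbb R^X\otimes\mathbb R^2$, define a positive semidefinite matrix $H$ by

$$\langle\psi,H\psi\rangle=\mathrm{dist}(\psi_0,\mathbb R^{X_0}\otimes e_0)^2+\sum_{t=1}^{T'}\Big\|\frac{a_{t-1}}{a_t}\psi_t-U_t\psi_{t-1}\Big\|^2.\tag{6}$$

**Lemma 4.6.** *The nonzero eigenvalues of $H$ are at least*

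$$g=\Big((T'+1)\sum_ta_t^2\Big)^{-1}=\Theta\big(1/(wT)^2\big).$$

*If the circuit writes $b$ on $X_0$, the projector onto $\ker H$ is within $2/w$ of the projector onto $e_{T'}\otimes\mathbb R^{X_0}\otimes e_b$.*

*Proof.* Substitute $\psi_t=a_tU_t\cdots U_1\varphi_t$, and let $\varphi^\circ$ be the projection of $\varphi_0$ onto $\mathbb R^{X_0}\otimes e_0$. Then

$$\langle\psi,H\psi\rangle=\|\varphi_0-\varphi^\circ\|^2+\sum_ta_{t-1}^2\|\varphi_t-\varphi_{t-1}\|^2.$$

The kernel consists of the vectors with $\varphi_t=\varphi^\circ$ for all $t$. Since $a_t\ge1$, Cauchy–Schwarz gives $\|\varphi_t-\varphi^\circ\|^2\le(T'+1)\langle\psi,H\psi\rangle$. Summing with weights $a_t^2$ yields $\mathrm{dist}(\psi,\ker H)^2\le\langle\psi,H\psi\rangle/g$. This proves the eigenvalue bound.

Now take a kernel vector $\psi$ with $\varphi^\circ=\varphi\otimes e_0$. Since $\sum_{t<T'}a_t^2\le\frac73\,4^\ell$, we have

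$$\|\psi-a_{T'}\,e_{T'}\otimes\varphi\otimes e_b\|^2\le\big(\tfrac73+1\big)4^\ell\|\varphi\|^2\le(2/w)^2\|\psi\|^2.$$

The two subspaces have the same dimension, so this bounds the distance between their projectors. ∎

We will use the form of the entries of $H$. Its $(t,t)$ block is diagonal with entries in $[0,2]$. Its $(t,t-1)$ block is $-(a_{t-1}/a_t)U_t$, and blocks between times further apart vanish. If every $4U_t$ is an integer matrix, so is $4w^2H$.

### 4.4 From a Kernel to a Clustering

Let $Y$ be a finite set of *sites* and let $K=2^\kappa\ge4$. We call the nonzero vectors $\mu\in\mathbb F_2^\kappa$ *modes*. Consider a positive semidefinite matrix $H$ indexed by pairs (site, mode), with nonzero eigenvalues at least $g\in(0,1]$. If a matrix uses only some of the modes, we extend it by the identity on the others.

Let $H_{ij}$ be the block between sites $i$ and $j$. Call distinct sites adjacent when this block is nonzero. Fix positive integers $B$ and $D$ such that the absolute entries of each block sum to at most $B$, and each site has at most $D$ neighbors.

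**Lemma 4.7.** *Suppose that, for a mode $\mu^*$ and a set $Y_0\subseteq Y$, the projector onto $\ker H$ is within $\varepsilon\le1/(10\sqrt K)$ of the projector onto $\mathrm{span}\{e_{i,\mu^*}:i\in Y_0\}$.*

*Then there is a $(K,g/(6BD),\varepsilon)$-clusterable graph of degree $K(D+1)$ on $Y\times\mathbb F_2^\kappa$. For $i\notin Y_0$, the set $\{i\}\times\mathbb F_2^\kappa$ is one cluster. For $i\in Y_0$, its vertices $(i,a)$ form two clusters according to the value of $\mu^*\cdot a$.*

*Row $(i,a)$ of the graph is computed from $B$, $D$ and the blocks $(H_{ij})_j$ alone. The threshold depends only on $B$, $D$ and $g$.*

*Proof.* The vectors

$$\chi_{i\mu}=K^{-1/2}\sum_a(-1)^{\mu\cdot a}e_{(i,a)},\qquad i\in Y,\ \mu\in\mathbb F_2^\kappa,$$

form an orthonormal basis. Put $\Lambda=3BD$, and let $L_Y$ be the combinatorial Laplacian of the graph of sites. In this basis define

$$L=B\,L_Y\ \oplus\ (\Lambda I+H),$$

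where the first summand acts on $\mu=0$ and the second on the modes.

We check that $L$ is a graph Laplacian. It annihilates the all-ones vector, and its entries between nonadjacent sites vanish. For adjacent sites $i,j$,

$$K\,L_{(i,a),(j,a')}=-B+\sum_{\mu,\mu'}(-1)^{\mu\cdot a+\mu'\cdot a'}H_{i\mu,j\mu'}\le0.$$

Within one site,

$$K\,(L-\Lambda I)_{(i,a),(i,a')}=B\deg(i)-\Lambda+\sum_{\mu,\mu'}(-1)^{\mu\cdot a+\mu'\cdot a'}H_{i\mu,i\mu'}<0.$$

Hence $W=I-L/\Lambda$ is a graph in the sense of Definition 1. All weights within a site are positive, so the stated clusters are connected.

The first summand of $L$ has norm at most $2BD<\Lambda$. The second has eigenvalue $\Lambda$ on $\ker H$, and its other eigenvalues are at least $\Lambda+g$. Take $\gamma=g/(2\Lambda)$ and $\nu=1+\gamma$. Then $P$ projects onto the sum of the sector $\mu=0$ and $\ker H$. The cluster indicators span the sector $\mu=0$ together with the vectors $\chi_{i\mu^*}$ for $i\in Y_0$. Therefore $\|P-\Pi\|\le\varepsilon$, which also gives condition 3. ∎

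The graph is built without knowing $\mu^*$, although $\mu^*$ determines its clusters. We next remove the weights.

**Lemma 4.8.** *In Lemma 4.7, suppose that $qH$ is an integer matrix for a positive integer $q$, and put $m=3qKBD$. One can replace each vertex by $4m$ copies to obtain an unweighted $(4mK,\,g/(24BD),\,\varepsilon)$-clusterable graph of degree $4m-1$.*

*Its clusters are the sets of copies of the old clusters. The row of a copy of $v$ is computed from the old row of $v$, and the threshold depends only on $q,K,B,D,g$.*

*Proof.* The matrix $qKL$ is the Laplacian of a graph with integer weights $\omega_{uv}$ and weighted degrees $d_v<m$. Index the copies by $\mathbb Z_{4m}$. For $u\ne v$, join $(u,j)$ to $(v,j')$ when $j+j'\bmod4m$ lies in $\{1,\dots,\omega_{uv}\}$. On the copies of $v$, place the complement of a $d_v$-regular circulant graph, which exists because $4m$ is even. Every vertex now has degree $4m-1$.

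The new combinatorial Laplacian preserves the vectors that are constant on each set of copies, and acts on them as $qKL$. On their orthogonal complement, the edges within the sets of copies already make its eigenvalues at least $4m-2\max_vd_v>2m\ge qK(\Lambda+g)$. The same estimate shows that each set of copies is connected.

Take $\nu=(m+qKg/2)/(4m-1)$. Every eigenvalue of the new $\mathcal L$ is at distance at least $qKg/(8m)=g/(24BD)$ from $\nu$. Both $P$ and $\Pi$ are tensored with the projector onto the uniform vector in $\mathbb R^{4m}$. This preserves $\|P-\Pi\|$ and divides its column norms by $\sqrt{4m}$, as condition 3 requires. ∎

### 4.5 Lower Bounds and Completeness

Take the matrices of Lemma 4.5, let $|\pm\rangle=(e_0\pm e_1)/\sqrt2$, and set

$$U_t=I\otimes|+\rangle\langle+|\ +\ V_t\otimes|-\rangle\langle-|.$$

Their product is $I\otimes\mathrm{NOT}^b$, so this circuit writes $b$ on all of $X$ with no error. Each $4U_t$ is an integer matrix. Each $U_t$ links $x$ only to its orbit under $Z_{2t-1}$ and $Z_{2t}$. This orbit has at most four elements, and the corresponding entries are found with three oracle calls.

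Let $H$ be given by (6). Its indices are triples $(t,x,\beta)$ with $\beta\in\{0,1\}$. We group them into sites in two ways.

**Constant degree.** Let the sites be the pairs $(t,x)$. Take $K=4$, and represent $\beta=0,1$ by the modes $\mu_0=(1,0)$ and $\mu_1=(0,1)$. We can use $B=5$ and $D=8$. With $w=\lceil2/\varepsilon\rceil$, Lemmas 4.6 and 4.7 give a weighted graph of degree 36 that is

$$\big(4,\ \Theta(\varepsilon^2/h^2),\ \varepsilon\big)\text{-clusterable}.\tag{7}$$

Here $\mu^*=\mu_b$, and $Y_0$ consists of the sites $i=(T',x)$. At such a site, the vertices $(i,(0,0))$ and $(i,(0,1))$ share a cluster exactly when $b=0$.

A graph query costs at most six oracle calls, and $n$, $\nu$ and $k$ do not depend on the random choices. By Lemma 4.5, an algorithm with $Q$ graph queries succeeds with probability at most $1/2+O(Q^2/2^h)$.

Given $\gamma$, choose $h$ as large as possible with the gap in (7) at least $\gamma$. If $\varepsilon/\sqrt\gamma$ is large, then $h=\Theta(\varepsilon/\sqrt\gamma)$. Under the hypotheses of Theorem 4.4 the graph is also $(s,\gamma,\varepsilon)$-clusterable, because $\varepsilon\le1/(10\sqrt s)$. This proves Theorem 4.4(a).

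For fixed $\varepsilon$, apply Lemma 4.8 with $q=4w^2$. The degree and cluster size remain constant, while $n=\Theta(h2^h)$ and $\gamma=\Theta(1/h^2)$. This proves Theorem 4.2(a).

**Hardness at every point.** Now let the sites be the elements $x\in X$. Represent the pairs $(t,\beta)$ by distinct modes $\mu_{t,\beta}$, with $K=O(h)$. We can use $D=3T$ and $B=2K+8T'$. Choose $w=\lceil\max(2/\varepsilon,20\sqrt K)\rceil$.

Lemmas 4.6 to 4.8, applied with error $2/w$, give an unweighted graph with $n=2^h\,\mathrm{poly}(h)$ vertices. Its parameters $s$, $\Delta$ and $1/\gamma$ are polynomial in $h$. A graph query costs $O(h)$ oracle calls.

This time every site splits according to $\mu_{T',b}$. Fix $a^*$ with $\mu_{T',0}\cdot a^*=0$ and $\mu_{T',1}\cdot a^*=1$. For every $(x,a)$, copies of $(x,a)$ and $(x,a+a^*)$ share a cluster exactly when $b=0$. Lemma 4.5 now proves Theorem 4.2(b).

**Completeness.** Membership in PromiseBQP follows from Theorem 4.1. For hardness, take $w=\lceil2/\varepsilon\rceil$. By universality [26] and error reduction, the answer $b$ to an instance of a PromiseBQP problem is computed from $|0\cdots0\rangle$ by a polynomial-size circuit of NOT, Toffoli and Hadamard gates, with error probability at most $1/(2w^2)$. Pair each Hadamard gate with one on a spare qubit, so that all gate entries are multiples of $1/2$.

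Run the circuit, copy its output to the factor $\mathbb R^2$, and run it backwards. The resulting state is within $1/w$ of $|0\cdots0\rangle\otimes e_b$. The new circuit therefore writes $b$ on $X_0=\{0\cdots0\}$.

Each gate links a string to at most four strings, so the constant-degree construction and Lemma 4.8 apply unchanged. The rows of the graph and its threshold are computable in polynomial time, and $1/\gamma=O(T^2)$. The test pair at the site $(T',0\cdots0)$ reveals $b$. This proves Theorem 4.3.

## 5 Classical Upper Bound

We prove Theorem 4.4(b) by showing that a ball around a vertex determines its cluster. Write

$$M=\nu I-\mathcal L,\qquad\Sigma=2P-I=\mathrm{sign}(M),\qquad J=2\Pi-I,\qquad\beta=\frac1{2-2\varepsilon}.$$

The spectrum of $|M|$ lies in $[\gamma,2]$, and $\|J-\Sigma\|\le2\varepsilon$. Since clusters are connected, $J$ moves the support of a vector by distance at most $s-1$.

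### 5.1 Decay of the Resolvent

For a general sparse matrix, $(M-iy)^{-1}$ decays over distances of order $1/y$. Clusterability reduces this to nearly $1/\sqrt y$, because the local matrix $JM$ is a small rotation of the positive matrix $|M|$.

**Lemma 5.1.** *There is an absolute constant $c>0$ with the following property. In an $(s,\gamma,\varepsilon)$-clusterable graph, let $\varphi,\psi$ be unit vectors whose supports are at distance at least $r$. Then, for $0<y\le1$,*

$$|\langle\varphi,(M-iy)^{-1}\psi\rangle|\le\frac2y\exp\big(-c\,y^\beta\lfloor r/s\rfloor\big).$$

*Proof.* Put $m=\lfloor r/s\rfloor$, $A=J(M-iy)$ and $U=J\Sigma$. The matrix $U$ is orthogonal, and $\|U^{-1}-I\|\le2\varepsilon$. The normal matrix $|M|-iy\Sigma$ has its spectrum in $\Gamma=\{x\pm iy:x\ge0\}$. For complex $z$,

$$A-z=U\big(|M|-iy\Sigma-z-z(U^{-1}-I)\big).$$

Hence $\|(A-z)^{-1}\|\le2/y$ on the closure of

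$$\mathcal G=\{z:\ |z|<300,\ \ \mathrm{dist}(z,\Gamma)>2\varepsilon|z|+y/2\}.$$

Define $F(z)=\frac y2\langle\varphi,(A-z)^{-1}J\psi\rangle$. This function is analytic near the closure of $\mathcal G$, and $|F|\le1$ on that closure. Since $A^{-1}J=(M-iy)^{-1}$, we need to bound $F(0)$.

For $j<m$, the matrix $A^jJ$ moves supports by less than $r$. So the first $m$ terms of the Neumann series of $F$ vanish. As $\|A\|\le3$, we get $|F(z)|\le e^{-m}$ when $|z|=300$.

We compare $\log|F|$ with

$$\Psi(z)=\mathrm{Re}\,(-z)^\beta-4y^\beta=|z|^\beta\cos\big(\beta(\pi-|\arg z|)\big)-4y^\beta.$$

This function is continuous on $\mathbb C$, harmonic off $[0,\infty)$, and negative on $[0,\infty)$.

We claim that $\Psi(z)\le0$ whenever $\mathrm{dist}(z,\Gamma)\le2\varepsilon|z|+y/2$. This is clear if $|z|\le4y$. Otherwise,

$$\mathrm{dist}(z,[0,\infty))\le2\varepsilon|z|+3y/2<|z|,$$

which gives $|\arg z|\le\pi\varepsilon+3y/|z|$. Since $\beta\pi(1-\varepsilon)=\pi/2$, the cosine is at most $3y/|z|$. Thus $\mathrm{Re}\,(-z)^\beta\le3y|z|^{\beta-1}\le3y^\beta$, proving the claim.

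The subharmonic function $\log|F|+m\Psi/300$ is therefore nonpositive on the boundary of $\mathcal G\setminus[0,\infty)$, and hence inside it. On the segment $\mathcal I=[-200y,-100y]\subset\mathcal G$ we have $\Psi\ge6y^\beta$. It follows that $\log|F|\le-my^\beta/50$ on $\mathcal I$.

Let $\Omega$ be the open $y/4$-neighborhood of $[-200y,0]$. It lies in $\mathcal G$, because for $x\le0$ and $|z-x|<y/4$,

$$\mathrm{dist}(z,\Gamma)\ge\sqrt{x^2+y^2}-y/4\ge0.1|x|+0.74y>2\varepsilon|z|+y/2.$$

Let $\omega$ be the harmonic measure of $\mathcal I$ seen from $0$ in $\Omega\setminus\mathcal I$. It is positive, and by scaling it does not depend on $y$. The two-constants theorem [27] says that a nonpositive subharmonic function which is at most $-a$ on a boundary set of harmonic measure $\omega$ is at most $-\omega a$ at the base point. Therefore $\log|F(0)|\le-\omega my^\beta/50$. ∎

### 5.2 A Ball Determines the Cluster

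Let $W$ and $W'$ be two $(s,\gamma,\varepsilon)$-clusterable graphs on the same vertices with the same threshold. Primes denote the objects attached to $W'$. Suppose that their rows agree at all vertices within $W$-distance $\rho+r$ of $v$. The balls around $v$ then agree up to that radius. We show that $v$ has the same cluster in both graphs, for suitable

$$\rho=O\big(\log(1/\gamma)\big),\qquad r=O\big((1+\varepsilon/\sqrt\gamma)^{2\beta}\log(1/\gamma)\big).\tag{8}$$

Constants in this subsection may depend on $s$. Set

$$\delta=\frac1{146s^2},\qquad y=\min\Big(\frac12,\frac{\delta^2\gamma}{20\varepsilon^2}\Big),\qquad g=\frac\gamma{20y}.$$

The hypothesis on $\varepsilon$ gives $20\varepsilon^2\le\delta^2$. Hence $\gamma\le y\le1/2$ and $\max(\varepsilon^2/\delta^2,\gamma/10)\le g\le1/20$.

**Enlarging the gap.** Define

$$N=\int_y^1\mathrm{Re}\,(M-iu)^{-1}\,du=\int_y^1M(M^2+u^2)^{-1}\,du.$$

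For $x\in[\gamma,2]$, the integral $\int_y^1x/(x^2+u^2)\,du$ lies in $[g,2]$. For the lower bound, integrate over $[y,2y]$ if $x\le y$, over $[x,2x]$ if $y\le x\le1/2$, and over $[1/2,1]$ otherwise. These give at least $x/(5y)$, $1/5$ and $1/20$ respectively. Thus $N=\Sigma|N|$, and the spectrum of $|N|$ lies in $[g,2]$.

Let $\varphi,\psi$ be supported within distance $\rho$ of $v$. The vector $(M'-M)(M'-iu)^{-1}\psi$ has norm at most $2\|\psi\|/u$ and vanishes on the ball of radius $\rho+r$. The resolvent identity and Lemma 5.1 give

$$|\langle\varphi,(N-N')\psi\rangle|\le\frac4y\,e^{-cy^\beta\lfloor r/s\rfloor}\|\varphi\|\|\psi\|\le\delta g\,\|\varphi\|\|\psi\|.\tag{9}$$

The last step holds for a suitable $r=O(y^{-\beta}\log(1/\gamma))$, in agreement with (8).

**Comparing the partitions.** Put $E=J-J'$. This matrix is symmetric, with $\|E\|\le2$. We show that it is nearly antisymmetric in a second inner product. On real vectors define

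$$\langle\varphi,\psi\rangle_*=\langle\varphi,(|N|+|N'|)\psi\rangle,\qquad\text{so that}\quad2g\|\varphi\|^2\le\|\varphi\|_*^2\le4\|\varphi\|^2.$$

Our choice of $g$ ensures that

$$\|(J-\Sigma)\varphi\|_*\le4\varepsilon\|\varphi\|\le3\delta\|\varphi\|_*.$$

From $J'=\Sigma+(J-\Sigma)-E$ we also get $\big\||N|^{1/2}J'\varphi\big\|\le2\|\varphi\|_*+\|E\varphi\|_*$. Cauchy–Schwarz now yields

$$\big|\langle\varphi,|N|J\varphi\rangle-\langle\varphi,N\varphi\rangle\big|=\big|\langle\varphi,|N|(J-\Sigma)\varphi\rangle\big|\le3\delta\|\varphi\|_*^2,$$

$$\big|\langle\varphi,|N|J'\varphi\rangle-\langle J\varphi,NJ'\varphi\rangle\big|=\big|\langle(\Sigma-J)\varphi,NJ'\varphi\rangle\big|\le3\delta\|\varphi\|_*\big(2\|\varphi\|_*+\|E\varphi\|_*\big).$$

The same two bounds hold with the graphs exchanged. Up to these four errors, $\langle\varphi,E\varphi\rangle_*$ equals

$$\langle\varphi,(N-N')\varphi\rangle-\langle J\varphi,(N-N')J'\varphi\rangle.$$

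If $\varphi$ is supported within distance $\rho-s$ of $v$, then (9) bounds this in absolute value by $\delta\|\varphi\|_*^2$. Adding the errors gives

$$|\langle\varphi,E\varphi\rangle_*|\le22\delta\|\varphi\|_*^2+3\delta\|E\varphi\|_*^2.\tag{10}$$

To absorb the last term, take $m=\lceil\log_4(8/g)\rceil$ and define

$$[\varphi,\psi]=\sum_{j=0}^m16^{-j}\langle E^j\varphi,E^j\psi\rangle_*.$$

This inner product satisfies

$$2g\|\varphi\|^2\le[\varphi,\varphi]\le6\|\varphi\|^2,\qquad[E\varphi,E\varphi]\le16[\varphi,\varphi]+16\cdot4^{-m}\|\varphi\|^2\le17[\varphi,\varphi].$$

Apply (10) to each $E^j\varphi$ and sum. For $\varphi$ supported within distance $\rho-(m+1)s$ of $v$, this gives $|[\varphi,E\varphi]|\le73\delta[\varphi,\varphi]$.

Let $\theta=1/(17s^2)$ and $\zeta=1+2\theta/s^2$. For such $\varphi$, applying $I\pm\theta E$ multiplies $[\varphi,\varphi]$ by at most $1+146\delta\theta+17\theta^2=\zeta$. Each application moves the support by less than $s$. Consequently, if $\rho\ge(t+m+1)s$,

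$$\|(I+\theta E)^te_v\|^2+\|(I-\theta E)^te_v\|^2\le\frac6g\,\zeta^t.\tag{11}$$

Suppose that the two clusters of $v$ differ. A vertex lying in only one of them gives an entry of $Ee_v$ of absolute value at least $2/s$. Let $\lambda$ be distributed according to the spectral measure of $E$ at $e_v$. Since $|\lambda|\le2$,

$$\mathbb E|\lambda|\ge\tfrac12\mathbb E\lambda^2=\tfrac12\|Ee_v\|^2\ge2/s^2.$$

By Jensen's inequality, the left side of (11) is at least $\mathbb E(1+\theta|\lambda|)^{2t}\ge\zeta^{2t}$. Hence $\zeta^t\le6/g\le60/\gamma$.

This fails for some $t=O(s^4\log(1/\gamma))$. Taking $\rho=(t+m+1)s$ for that $t$ gives a contradiction and agrees with (8). So the two clusters are equal.

### 5.3 Number of Queries

The classical algorithm reads the ball of radius $\rho+r$ around $v$, using at most $\Delta^{\rho+r+1}$ queries. By Section 5.2, all clusterable graphs consistent with these rows give $v$ the same cluster, and the algorithm returns it. Since $2\beta=1/(1-\varepsilon)$, the bounds (8) prove Theorem 4.4(b). The algorithm is deterministic. We bound its queries only, and make no claim about its running time.

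## 6 Conclusions

For sparse data with small clusters and a given threshold, computing the spectral cluster of a point admits an exponential quantum query speedup. This remains true when the embedding is well clustered and the classical algorithm can sample from the data. On weighted graphs of bounded degree and cluster size, with small embedding error, the classical query cost is governed by the ratio $\varepsilon/\sqrt\gamma$.

The hard datasets are constructed, and the results give no speedup for dense data with a few large clusters. The hardness also concerns the partition that spectral clustering selects. In our instances the two candidate partitions have the same normalized cut, so we do not show that finding a good cut is hard.

We leave three questions open: whether the classical algorithm can be made time-efficient, whether the power $1/(1-\varepsilon)$ in Theorem 4.4 can be replaced by 1, and how the classical complexity grows with the cluster size.

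## References

[1] I. Kerenidis and J. Landman. Quantum spectral clustering. arXiv:2007.00280.

[2] A. Ng, M. Jordan and Y. Weiss. On spectral clustering: analysis and an algorithm. NIPS 2001.

[3] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

[4] S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. arXiv:1911.07306.

[5] A. Ambainis, A. Childs and Y.-K. Liu. Quantum property testing for bounded-degree graphs. RANDOM 2011.

[6] S. Apers. Expansion testing using quantum fast-forwarding and seed sets. arXiv:1907.02369.

[7] C. Kayal, S. Sen and D. Szabó. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752.

[8] A. Schmidhuber and A. Zlokapa. Quartic quantum speedups for community detection. arXiv:2510.08494.

[9] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar and C. Sohler. Spectral clustering oracles in sublinear time. arXiv:2101.05549.

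[10] M. Kapralov, E. Kochetkova and W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.

[11] M. Kapralov and E. Kochetkova. Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239.

[12] A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann and D. Spielman. Exponential algorithmic speedup by a quantum walk. STOC 2003.

[13] S. Ben-David, A. Childs, A. Gilyén, W. Kretschmer, S. Podder and D. Wang. Symmetries, graph properties, and quantum speedups. arXiv:2006.12760.

[14] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999.

[15] R.-H. Li, M. Liao and Y. Yang. Classical and quantum spectral density estimation under local graph access. arXiv:2608.22769.

[16] D. Janzing and P. Wocjan. BQP-complete problems concerning mixing properties of classical random walks on sparse graphs. arXiv:quant-ph/0610235.

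[17] S. Jordan, D. Gosset and P. Love. Quantum-Merlin-Arthur-complete problems for stoquastic Hamiltonians and Markov matrices. Phys. Rev. A 81, 032331, 2010.

[18] A. Kitaev, A. Shen and M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[19] J. Bausch and E. Crosson. Analysis and limitations of modified circuit-to-Hamiltonian constructions. Quantum 2, 94, 2018.

[20] L. Caha, Z. Landau and D. Nagaj. Clocks in Feynman's computer and Kitaev's local Hamiltonian: bias, gaps, idling, and pulse tuning. Phys. Rev. A 97, 062306, 2018.

[21] D. Simon. On the power of quantum computation. SIAM J. Comput. 26, 1997.

[22] V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT 1997.

[23] S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. Math. Comp. 43, 1984.

[24] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019, arXiv:1806.01838.

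[25] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.

[26] D. Aharonov. A simple proof that Toffoli and Hadamard are quantum universal. arXiv:quant-ph/0301040.

[27] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
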